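# A short proof of deterministic convergence of the chaos injection-based gradient method for feedforward neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Zhang, Xu and Liu established weak and strong convergence of the chaos injection-based gradient method (CIBGM) in batch and online learning. This paper gives one short, self-contained proof for both learning modes under the same assumptions. The main observation is that a single summable sequence bounds the increments of both the error and the cube of the gradient norm. Both quantities therefore converge, and the usual argument from a vanishing lower limit of the gradient norm to a vanishing limit is replaced by the binomial formula. An example shows that the limiting error, printed as positive in the original statements, can be zero.

**Keywords** Feedforward neural networks · Chaos injection · Batch learning · Online learning · Convergence · Telescoping sums

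## Introduction

A feedforward network is usually trained by a gradient method, either with all samples at once (batch learning) or with one sample at a time (online learning). A chaotic term may be added to each update to help the weights leave poor local minima (Ahmed et al. 2011). Zhang et al. (2015) analyzed the resulting method, CIBGM. They proved weak convergence, meaning that the error converges and its gradient tends to zero. Under a condition on the stationary points they also proved strong convergence, meaning that the weights converge. Their proof treats the two modes separately and estimates the online updates layer by layer. It uses seven lemmas, five of which are quoted or referred to other papers.

Convergence results of this type have a long history (see Mangasarian and Solodov 1994). It is well known that a cycle of online learning is a gradient step with a small error (Bertsekas and Tsitsiklis 2000). This leads quickly to $\sum_n\eta_na_n^2<\infty$, where $\eta_n$ is the learning rate and $a_n$ the gradient norm, and so to $\liminf a_n=0$. The delicate point is to obtain $\lim a_n=0$, for which there are three established approaches.

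The first argues by contradiction, constructing infinitely many index intervals on which $a_n$ passes between two levels and estimating the sums over them (Bertsekas and Tsitsiklis 2000; Li and Milzarek 2022; Li et al. 2023). The shortest accounts move this step into a separate lemma on sequences (Alber et al. 1998; Wu et al. 2011; Orabona 2020), and Zhang et al. quote such a lemma. The second groups the iterations into windows of nearly fixed total learning rate and proves descent over each window (Tadić 2015; Qiu et al. 2024). The third applies Taylor's formula to the squared gradient norm and sums the increments (Bottou 1998; Bottou et al. 2018). It is the closest to ours, but it assumes at least two derivatives of the error function, which the hypotheses of Zhang et al. do not provide.

We sum the increments of $a_n^3$. Since $a_{n+1}-a_n=O(\eta_n)$, these are $O(\eta_na_n^2+\eta_n^2)$, which is already known to be summable. Weak convergence then needs no index intervals, windows, sequence lemma or extra smoothness. The device is a discrete form of Tao's (1997) proof that a square integrable function with bounded derivative tends to zero. The reduction of a cycle to one step is the standard one mentioned above. The passage to strong convergence is a one-dimensional form of Ostrowski's (1966) argument on sequences with vanishing steps. Our contribution is the use of the cube in this setting and the resulting proof, which relies only on elementary calculus.

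The next section fixes the network and the algorithms. The theorems are stated in the "Convergence results" section and proved in the "Proofs" section. The "An example" section concerns the value of the limiting error, and the "Conclusion" section gives a summary.

## Network structure and training algorithms

### Network structure

The network has $p$ inputs, $q$ hidden units with activation $f$, and one output unit with activation $g$. Hidden unit $i$ has incoming weights $\mathbf w_i=(w_{i1},\dots,w_{ip})^T$ and outgoing weight $w_{0i}$. All weights together form a vector $\mathbf w\in\mathbb R^d$, where $d=pq+q$.

Let $(\boldsymbol\xi^j,y^j)\in\mathbb R^p\times\mathbb R$, $j=1,\dots,J$, be the training samples. The response to $\boldsymbol\xi^j$ is $g(u_j)$, where

$$u_j=\sum_{i=1}^q w_{0i}\,f(\mathbf w_i\cdot\boldsymbol\xi^j).\tag{1}$$

The error function is

$$E(\mathbf w)=\sum_{j=1}^JE_j(\mathbf w),\qquad E_j(\mathbf w)=\tfrac12\big(y^j-g(u_j)\big)^2.\tag{2}$$

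With $\rho_j=(g(u_j)-y^j)\,g'(u_j)$, the chain rule gives

$$\frac{\partial E_j}{\partial w_{0i}}=\rho_j\,f(\mathbf w_i\cdot\boldsymbol\xi^j),\qquad \frac{\partial E_j}{\partial w_{il}}=\rho_j\,w_{0i}\,f'(\mathbf w_i\cdot\boldsymbol\xi^j)\,\xi^j_l.\tag{3}$$

### Batch learning with chaos injection

The injected signal is generated by the logistic map

$$v(n)=\alpha v(n-1)\big(1-v(n-1)\big),\qquad 0<v(0)<1,\quad 3.6<\alpha<4.\tag{4}$$

Fix $A>0$ and put $\mathbf I=(1,\dots,1)^T\in\mathbb R^d$. The batch method with learning rates $\eta_n$ is

$$\mathbf w^{n+1}=\mathbf w^n-\eta_n\big(\nabla E(\mathbf w^n)+\eta_nAv(n)\mathbf I\big),\qquad n=0,1,\dots\tag{5}$$

### Online learning with chaos injection

In cycle $n=0,1,\dots$ the online method visits the samples in order:

$$\mathbf w^{nJ+j}=\mathbf w^{nJ+j-1}-\eta_n\big(\nabla E_j(\mathbf w^{nJ+j-1})+\eta_nAv(n)\mathbf I\big),\qquad j=1,\dots,J.\tag{6}$$

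This is the vector form of Eqs. (7) and (8) of Zhang et al. (2015).

**Remark 1** The map $t\mapsto\alpha t(1-t)$ sends $[0,1]$ into itself, so $0\le v(n)\le1$. No other property of $v(n)$ will be used.

## Convergence results

Write $\Phi=\{\mathbf w:\nabla E(\mathbf w)=0\}$, and let $\Phi_s\subset\mathbb R$ be the set of $s$th coordinates of points of $\Phi$. The norm is Euclidean. The assumptions are those of Zhang et al. (2015).

- **(A1)** The derivatives $f'$ and $g'$ exist and are Lipschitz on bounded intervals.
- **(A2)** $\eta_n>0$, $\sum_n\eta_n=\infty$ and $\sum_n\eta_n^2<\infty$.
- **(A3)** The weight sequence of (5) is bounded.
- **(A3′)** The weight sequence of (6) is bounded.
- **(A4)** Each of $\Phi_1,\dots,\Phi_d$ has empty interior.

**Theorem 1** *Assume (A1)–(A3), and let $\{\mathbf w^m\}$ be given by (5) with any $\mathbf w^0$. Then*

$$\lim_{m\to\infty}E(\mathbf w^m)=E^*\quad\text{for some }E^*\ge0,\tag{7}$$

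$$\lim_{m\to\infty}\|\nabla E(\mathbf w^m)\|=0.\tag{8}$$

*If (A4) also holds, then*

$$\lim_{m\to\infty}\mathbf w^m=\mathbf w^*\quad\text{for some }\mathbf w^*\in\Phi.\tag{9}$$

**Theorem 2** *Assume (A1), (A2) and (A3′), and let $\{\mathbf w^m\}$ be given by (6) with any $\mathbf w^0$. Then (7) and (8) hold. If (A4) also holds, so does (9).*

**Remark 2** The original statements print $E^*>0$, although their proofs give only $E^*\ge0$. The strict inequality is false in general, as the "An example" section shows. It does follow from (7) whenever no weight vector fits the data exactly, since $E^*$ is the value of $E$ at any cluster point of the weights.

## Proofs

Both algorithms have the form

$$\mathbf w^{nK+k}=\mathbf w^{nK+k-1}-\eta_n\big(\nabla H_k(\mathbf w^{nK+k-1})+\eta_nAv(n)\mathbf I\big),\qquad k=1,\dots,K,\tag{10}$$

with $H_1+\dots+H_K=E$. For (5) take $K=1$ and $H_1=E$. For (6) take $K=J$ and $H_k=E_k$. We can therefore prove the theorems together, assuming the hypotheses of either one.

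Fix a closed ball $B$ containing all the $\mathbf w^m$, and put

$$\mathbf x_n=\mathbf w^{nK},\qquad a_n=\|\nabla E(\mathbf x_n)\|.$$

The symbol $O(r)$ denotes a scalar or vector of norm at most $Cr$, where $C$ is independent of the iteration indices and of the points of $B$ involved. We begin with two standard facts.

**Lemma 1** *The maps $E$, $\nabla E$ and $\nabla H_k$ are bounded and Lipschitz on $B$, and*

$$E(\mathbf z)-E(\mathbf x)=\nabla E(\mathbf x)\cdot(\mathbf z-\mathbf x)+O(\|\mathbf z-\mathbf x\|^2),\qquad \mathbf x,\mathbf z\in B.\tag{11}$$

*Proof* A function that is Lipschitz on bounded sets is bounded on them, so the class of such functions is closed under sums, products and composition. It contains the affine functions. By (A1) it contains $f'$ and $g'$, and hence $f$ and $g$. The first claim now follows from (1)–(3). By the mean value theorem, the left side of (11) equals $\nabla E(\mathbf x')\cdot(\mathbf z-\mathbf x)$ for some $\mathbf x'$ on the segment from $\mathbf x$ to $\mathbf z$, and $\nabla E(\mathbf x')=\nabla E(\mathbf x)+O(\|\mathbf z-\mathbf x\|)$. □

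**Lemma 2** *For $n\ge0$ and $0\le k\le K$,*

$$\mathbf w^{nK+k}-\mathbf x_n=O(\eta_n),\tag{12}$$

$$\mathbf x_{n+1}-\mathbf x_n=-\eta_n\nabla E(\mathbf x_n)+O(\eta_n^2).\tag{13}$$

*Proof* The sequences $\eta_n$ and $v(n)$ are bounded, so by Lemma 1 the bracket in (10) is bounded. This gives (12). By (12) and the Lipschitz property, the same bracket equals $\nabla H_k(\mathbf x_n)+O(\eta_n)$. Summing (10) over $k$ gives (13). □

### Proof of Theorems 1 and 2

Since $\eta_n\to0$, it follows from (12) and Lemma 1 that it suffices to prove (7) and (8) along the sequence $\{\mathbf x_n\}$.

*Proof of (7)* The $a_n$ are bounded, so substituting (13) into (11) gives

$$E(\mathbf x_{n+1})-E(\mathbf x_n)=-\eta_na_n^2+O(\eta_n^2).\tag{14}$$

Sum over $n$. As $E\ge0$ and $\sum_n\eta_n^2<\infty$, the partial sums of $\sum_n\eta_na_n^2$ are bounded. Hence

$$\sum_n b_n<\infty,\qquad\text{where } b_n=\eta_na_n^2+\eta_n^2.\tag{15}$$

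Every real sequence whose increments are $O(b_n)$ therefore converges. By (14), $E(\mathbf x_n)$ is such a sequence, and its limit is nonnegative. □

*Proof of (8)* Put $\delta_n=a_{n+1}-a_n$. Since $\nabla E$ is Lipschitz on $B$, (12) with $k=K$ gives $\delta_n=O(\eta_n)$. By the binomial formula,

$$a_{n+1}^3-a_n^3=3a_n^2\delta_n+3a_n\delta_n^2+\delta_n^3=O(b_n).\tag{16}$$

Thus $a_n^3$ converges, and so does $a_n$. The limit is zero because $\sum_n\eta_na_n^2<\infty$ while $\sum_n\eta_n=\infty$. □

*Proof of (9)* Fix $s$ and let $t_m$ be the $s$th coordinate of $\mathbf w^m$. By (12), $t_{m+1}-t_m\to0$. Suppose that $\liminf t_m<\limsup t_m$. By (A4) there is a number $c\notin\Phi_s$ strictly between these limits. Then $t_m\le c<t_{m+1}$ for infinitely many $m$, and $t_m\to c$ along these indices. The corresponding vectors $\mathbf w^m$ have a cluster point in $B$. Its $s$th coordinate is $c$, and it lies in $\Phi$ by (8). This contradicts $c\notin\Phi_s$.

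Every coordinate of the bounded sequence $\{\mathbf w^m\}$ therefore converges, and the limit vector lies in $\Phi$ by (8). □

This completes the proof of both theorems.

**Remark 3** The simulation of Zhang et al. (2015) eventually takes $\eta_n$ proportional to $n^{-1/2}$, which is not square summable. The proof above extends to this schedule, because $\sum_n\eta_n^2<\infty$ can be weakened to $\sum_n\eta_n^3<\infty$. Li et al. (2023) use the same condition for random reshuffling.

To see this, note that $\eta_n\to0$ still holds and the lemmas are unchanged. Multiplying the bounds from (12) and (13) gives $\|\mathbf x_{n+1}-\mathbf x_n\|^2=O(\eta_n^2a_n+\eta_n^3)$. So for some constant $C$ the remainder in (14) has modulus at most

$$C\eta_n^2a_n+C\eta_n^3\le\tfrac12\eta_na_n^2+\big(\tfrac12C^2+C\big)\eta_n^3.$$

Summing as before shows that $b_n'=\eta_na_n^2+\eta_n^3$ is summable. Since $2\eta_n^2a_n\le b_n'$, the increments in (14) and (16) are $O(b_n')$, and (7)–(9) follow in the same way.

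## An example

This example shows that $E^*\ge0$ cannot be improved to $E^*>0$. Take $p=q=J=1$, so that (5) and (6) coincide, and let

$$f(t)=\frac1{1+e^{-t}},\qquad g(t)=t,\qquad \xi^1=y^1=0,\qquad \eta_n=\frac1{n+1}.$$

Then $E(\mathbf w)=w_{01}^2/8$, and the updates are

$$w_{01}^{n+1}=\Big(1-\frac{\eta_n}4\Big)w_{01}^n-A\eta_n^2v(n),\qquad w_{11}^{n+1}=w_{11}^n-A\eta_n^2v(n).$$

At step $n$ the modulus of each weight grows by at most $A\eta_n^2$, so the weights are bounded for every initial value. Thus (A1)–(A3) and (A3′) hold. Since $E=2\|\nabla E\|^2$ here, (8) gives $E^*=0$.

## Conclusion

The convergence theorems for batch and online CIBGM follow from one argument. A cycle is a gradient step up to $O(\eta_n^2)$. The error and the cubed gradient norm then have summable increments, which gives weak convergence. Vanishing steps and (A4) give strong convergence. The network enters only through $E\ge0$ and Lemma 1, so the same proof covers any number of layers and outputs, with activations satisfying (A1) and any bounded injected signal.
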